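# Sharp coverage bounds for randomized trials without entropy conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen (1994) showed, under an entropy condition, that symmetric convex confidence sets calibrated for i.i.d. responses remain asymptotically valid in randomized trials. We find the worst possible coverage when that condition is removed. We assume a fixed number of treatments, group sizes proportional to the number of subjects, finitely supported responses and a uniformly square integrable envelope. As in the earlier result, sets are enlarged by an arbitrary fixed ε. A convex set with nominal coverage γ > 1/2, dilated by a factor λ, can have coverage zero if λ < e/(e−1). If λ > e/(e−1), its worst asymptotic coverage is exactly Φ(λΦ⁻¹(γ)). For fixed responses and a single group with sampling fraction π < 1, no dilation is needed, and the worst coverage is exactly Φ(Φ⁻¹(γ)/√(1−π)).

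*Key words:* Randomized trials; Sampling without replacement; Conservative procedures; Convex sets; Ehrhard's inequality

*AMS Subject Classifications:* Primary 60E15, 60F05; Secondary 62G15.

## 1. Introduction

This paper concerns the model for randomized trials in Dümbgen (1994, Section 4). Disjoint groups $D_1,\dots,D_B$ of sizes $n_1,\dots,n_B$ are drawn uniformly at random from $n$ subjects. Given the groups, the responses $Y_i$ are independent, with distribution $P_{ib}$ for $i\in D_b$. Let $P_b:=n^{-1}\sum_iP_{ib}$, and let $\hat P_b$ be the empirical distribution of group $b$. For a class $\mathcal F$ of functions with finite envelope $F$, put
$$X=(X_b)_{b\le B},\qquad X_b(f):=n_b^{1/2}(\hat P_b-P_b)f\quad(f\in\mathcal F).$$
We use the supremum norm over $f$ and $b$, and $C^\varepsilon$ is the open $\varepsilon$-neighborhood of a set $C$. The symbol $\mathbb P_{\rm iid}$ refers to the model in which each $P_{ib}$ is replaced with $P_b$. Everything except $B$ may depend on a suppressed index $\nu\to\infty$.

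Theorem 4 of Dümbgen (1994) treats a fixed class $\mathcal F$ with a finite uniform entropy integral, under Lindeberg conditions on $F$. It states that for all symmetric convex sets $C=C_\nu$ and all $\varepsilon>0$,
$$\mathbb P\{X\in C^\varepsilon\}\ge\mathbb P_{\rm iid}\{X\in C\}-o(1).\tag{1}$$
The proof combines a functional central limit theorem with Anderson's (1955) inequality.

We ask how much of (1) survives when $\mathcal F$ is arbitrary, so that $X$ need not be tight or close to any Gaussian process. Our standing assumptions are that each $P_{ib}$ has finite support, of unrestricted size, and that
$$n\to\infty,\qquad n_b/n\to\pi_b>0,\qquad\lim_{L\to\infty}\limsup_\nu\sum_bP_b\big(F^21\{F>L\}\big)=0.\tag{2}$$
These are somewhat stronger than Dümbgen's conditions on the group sizes and the envelope. We assume nothing about the size of $\mathcal F$, and $C$ need not be symmetric. There are two answers.

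* In the general model, (1) can fail completely, with left side zero and right side tending to one. For nominal coverage above $1/2$, it is restored by dilating $C$ by any factor greater than $e/(e-1)$. No factor below $e/(e-1)$ suffices (Theorem 2).
* If the responses are nonrandom and $C$ is a product of sets for the separate groups, as for simultaneous confidence bands, then (1) holds without dilation at all nominal levels above $1/2$ (Theorem 3). The threshold $1/2$ cannot be lowered, even for symmetric sets.

For one group with nonrandom responses, $\mathbb P$ and $\mathbb P_{\rm iid}$ describe sampling without and with replacement. Hoeffding (1963, Theorem 4) compared expectations of convex functions under these two schemes. His inequality and its refinements give concentration bounds in place of (1); see Tolstikhin et al. (2014), Bardenet and Maillard (2015) and Han (2024). For instance, it shows that the distance from $X$ to $C$ has bounded mean, whereas (1) requires this distance to be small with a prescribed probability.

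The comparisons of coverage probabilities known to us go back to Neyman (1923) and rest on normal approximation, as in Li and Ding (2017). High-dimensional approximations, such as those of Chernozhukov et al. (2017) and Fang and Koike (2024), restrict the dimension or the number of faces of $C$.

Our main tool is Theorem 1 in Section 2. It says that, after a slight increase of the sample size, the distance from an i.i.d. empirical process to $C$ is nearly a function of boundedly many cell counts. Only these counts need a central limit theorem. Section 3 treats general trials, and Section 4 treats fixed responses.

## 2. Asymptotic results

Let $P$ be a probability measure on a finite set $\Omega$. Let $x$ map $\Omega$ into a normed space, with $\|x\|\le F$. Here $F\ge1$, and $F^2$ is uniformly integrable as in (2). Let $\rho$ be the distance to a nonempty convex set, and let $m\to\infty$. For a signed measure $Q$ on $\Omega$ define
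$$h(Q):=\rho(m^{1/2}Qx),\qquad Qx:=\sum_\omega Q\{\omega\}x(\omega).$$
Since $\rho$ is convex and 1-Lipschitz, we can fix functions $t_Q:\Omega\to\mathbb R$ with $|t_Q|\le F$ and
$$h(Q')\ge h(Q)+m^{1/2}(Q'-Q)t_Q\quad\text{for all }Q'.\tag{3}$$

Let $\omega_1,\omega_2,\dots$ be independent with distribution $P$, and let $Q_k$ be the empirical measure of $\omega_{1:k}:=(\omega_1,\dots,\omega_k)$. Given $Q_k$, the first $l\le k$ points form a simple random sample. Hence $\mathbb E(Q_l|Q_k)=Q_k$, the means $\mu_k:=\mathbb Eh(Q_k)$ are nonincreasing, and
$$\mathbb E\big((Q_l-Q_k)t_{Q_k}\big)^2\le\frac{k-l}{l(k-1)}PF^2.\tag{4}$$

Call a sequence of partitions $\mathcal E$ of $\Omega$ *stable* if the number of cells is fixed and each $P(E)$, $E\in\mathcal E$, has a limit $q_E>0$. Put
$$G:=\mathbb E\big(h(Q_k)\,\big|\,Q_k(E),\ E\in\mathcal E\big).$$
By symmetry, $G$ is also the conditional mean given the cells of the individual points. We write $W$ for a centered Gaussian vector with covariance $\operatorname{diag}(q)-qq^\top$.

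**Theorem 1.** *Suppose that $\mu_m\le K$ for a constant $K$, and let $0<\delta<1/4$ and $\eta>0$. Along a subsequence there are integers $k\in[(1+2\delta)m,(1+3\delta)m]$ and stable partitions such that*
$$\limsup\mathbb E(h(Q_k)-G)^2\le\eta.$$

The proof uses the subgradient $t$ at the observed sample. Sudakov's minoration shows that, on the sample, $t$ is close to a member of a short list determined by a large subsample. An entropy inequality of the type in Han (1978) then removes the dependence of the list on that subsample. Conditioning on a few points for this purpose is the pinning idea of Montanari (2008) and Raghavendra and Tan (2012). A result of related flavor for convex sets in Gaussian space appears in De et al. (2021).

Two lemmata turn Theorem 1 into statements about probabilities. From now on $\tau:=\delta^{1/3}$, and $c$ denotes positive constants that depend on none of $\nu$, $\delta$ and the partition.

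**Lemma 1.** *Let $\mu_m\le K$ and $m<k\le(1+3\delta)m$. Suppose that, for stable partitions,*
$$\limsup\mathbb E(h(Q_k)-G)^2\le2\delta,\qquad\liminf\mathbb P\{h(Q_m)\le\tau\}\ge\gamma-c\tau.$$
*Let $H_\nu\ge0$ be convex functions on $\mathbb R^{\mathcal E}$ with Lipschitz constants bounded in $\nu$. Let $Z'\to sW$ in distribution for some $s>0$, and suppose that $\mathbb P\{H_\nu(Z')\le2G\}\to1$. Then, along a subsequence, $H_\nu$ converges locally uniformly to a convex function $H$, and*
$$\mathbb EH(sW)\le2K,\qquad\mathbb P\{H(sW)<5\tau\}\ge\gamma-c\tau.$$

**Lemma 2.** *Let $V,V'$ be centered Gaussian vectors, let $A$ be open and convex, and put $p:=\mathbb P\{V\in A\}$.*

*(i) If $p>1/2$ and $\operatorname{Cov}(V')\le\operatorname{Cov}(V)$, then $\mathbb P\{V'\in A\}\ge p$.*

*(ii) If $0<\sigma\le1$, then $\mathbb P\{\sigma V\in A\}\ge\Phi(\Phi^{-1}(p)/\sigma)$.*

Lemma 2 is a standard consequence of Ehrhard's (1983) inequality and Gaussian isoperimetry. For $p>1/2$, part (ii) is due to Landau and Shepp (1970). We include the short argument.

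**Proof of Lemma 1.** By (3) and (4), $h(Q_k)\le h(Q_m)+\zeta$ with $\mathbb E\zeta^2\le3\delta PF^2$. Since $\delta/\tau^2=\tau$, Chebyshev's inequality gives $\liminf\mathbb P\{G\le2\tau\}\ge\gamma-c\tau$. Also $\mathbb EG\le K$, so $H_\nu(Z')=O_p(1)$ and $H_\nu(0)$ is bounded. The Arzelà–Ascoli theorem provides $H$, and $H_\nu(Z')\to H(sW)$ in distribution. Fatou's lemma and the portmanteau theorem give the assertions. □

**Proof of Lemma 2.** Restricting to the support of $V$, we may take $V$ standard. By exhausting $A$ with bounded open convex sets whose closures lie in $A$, and perturbing $V'$, we may also take $A$ bounded and nonempty and $V'$ nondegenerate.

Write $V=V'+V''$ with independent summands. By Ehrhard's inequality, the smooth function $g(y):=\Phi^{-1}(\mathbb P\{V'+y\in A\})$ is concave. With $a:=\nabla g(0)$,
$$p=\mathbb E\Phi(g(V''))\le\mathbb E\Phi\big(g(0)+\langle a,V''\rangle\big)=\Phi\Big(g(0)\big/\sqrt{1+\operatorname{Var}\langle a,V''\rangle}\Big).$$
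This gives (i). If $V'$ is distributed as $\sigma V$, the Neyman–Pearson lemma gives $|a|\le1/\sigma$. The square root is then at most $1/\sigma$, which proves (ii) for $p\le1/2$.

If $p>1/2$, then $A$ contains the centered open ball of radius $z:=\Phi^{-1}(p)$, by separation. Thus $A/\sigma$ contains the Euclidean $(1/\sigma-1)z$-neighborhood of $A$, and the Gaussian isoperimetric inequality gives (ii). □

**Proof of Theorem 1.** Put $l:=\lceil(1+\delta)m\rceil$. Since $0\le\mu_j\le K$ for $j\ge m$, there is a $k$ in the stated range with
$$\mu_k-\mu_{k+1}=O(1/m).$$
Let $t:=t_{Q_{k+1}}$ and $u:=t/F$. Choose $L$, and then $\zeta>0$, such that for large $\nu$
$$3\big(128L^2\zeta/\delta+L^{-2}+PF^21\{F>L\}\big)\le\eta/4.\tag{5}$$

*Step 1.* We show that for some fixed $R$ and all large $\nu$ there are functions $u_1,\dots,u_R:\Omega\to[-1,1]$, determined by $Q_l$, with
$$\mathbb E\min_{s\le R}Q_l(u-u_s)^2\le\zeta.\tag{6}$$

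For $M>0$, let $T(Q_l)$ be the set of functions $v$ with $|v|\le F$ and
$$h(Q')\ge m^{1/2}(Q'-Q_l)v-M\quad\text{for all }Q'.$$
By (3) and $h\ge0$, we have $t\in T(Q_l)$ whenever $m^{1/2}(Q_l-Q_{k+1})t\ge-M$. By (4), this fails with probability at most $PF^2/M^2$.

Uniform integrability provides a fixed function $\Psi\ge0$ with $\Psi(y)/y^2\to\infty$ as $y\to\infty$ and $P\Psi(F)=O(1)$. Call $Q_l$ *regular* if $Q_l\Psi(F)\le M$ and $\mathbb E(h(Q_m)|Q_l)\le M$. Fix $M$ so large that, with probability at least $1-\zeta/8$, $Q_l$ is regular and $t\in T(Q_l)$. For regular $Q_l$,
$$\mathbb E\Big(\sup_{v\in T(Q_l)}m^{1/2}(Q_m-Q_l)v\,\Big|\,Q_l\Big)\le2M.\tag{7}$$

We claim that the $(\zeta/2)^{1/2}$-packing numbers of $T(Q_l)$ in $L_2(Q_l)$ are bounded, uniformly over regular $Q_l$ and large $\nu$. Suppose not. The means $Q_lv$ are bounded, so we may pigeonhole them. For every $R$ this yields, along a subsequence, regular measures $Q_l$ and functions $v_1,\dots,v_R\in T(Q_l)$ whose differences have $Q_l$-variance at least $\zeta/4$.

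The central limit theorem for simple random samples applies conditionally on $Q_l$, since $Q_l\Psi(F)\le M$ gives the Lindeberg condition. Along a further subsequence, $(m^{1/2}(Q_m-Q_l)v_s)_{s\le R}$ converges to a centered Gaussian vector whose increments have variance at least $\delta\zeta/(4+4\delta)$. Second moments are bounded, so the expected maxima converge. By Sudakov's minoration (Ledoux and Talagrand, 1991, Theorem 3.18), their limit is at least $c(\delta\zeta\log R)^{1/2}$. For large $R$ this contradicts (7), and the claim follows.

Take a maximal packing and divide its members by $F$. The exceptional event contributes at most $4\cdot\zeta/8$ to (6), so (6) holds.

*Step 2.* Fix an integer $r$ with $\log R\le\zeta r$. Given $\omega_{1:k+1}$, let $\xi_1,\dots,\xi_r$ be independent signs with means $u(\omega_j)/2$. Write $\mathcal I$ for mutual information. The relative entropy between two signs with means $a,a'\in[-1/2,1/2]$ lies between $(a-a')^2/2$ and $4(a-a')^2/3$.

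Compare the conditional law of $\xi$ with the uniform mixture, over $s\le R$, of the product laws with means $u_s(\omega_j)/2$. This mixture depends only on $\omega_{1:l}$. The minimizing index in (6) is symmetric in $\omega_1,\dots,\omega_l$. Therefore
$$\mathcal I(\xi;\omega_{l+1:k+1}\,|\,\omega_{1:l})\le\log R+r\zeta/3\le2r\zeta.$$

The increments $a_j:=\mathcal I(\xi;\omega_j|\omega_{1:j-1})$ are nondecreasing for $r<j\le k+1$. Indeed, independence and symmetry give
$$a_{j+1}=\mathcal I(\omega_{j+1};\xi,\omega_{1:j})\ge\mathcal I(\omega_{j+1};\xi,\omega_{1:j-1})=a_j.$$
Since $k+1-l\ge\delta m$ and $k\le2m$, it follows that
$$\mathcal I(\xi;\omega_{r+1:k+1}\,|\,\omega_{1:r})\le4r\zeta/\delta.$$
By the chain rule in $\xi_1,\dots,\xi_r$, the left side is at least
$$\frac18\sum_{j\le r}\mathbb E\operatorname{Var}\big(u(\omega_j)\,\big|\,\omega_{1:r},\xi_{1:j-1}\big)\ge\frac r8\,\mathbb E\operatorname{Var}\big(u(\omega_r)\,\big|\,\omega_{1:r},\xi_{1:r-1}\big).$$
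The last inequality comes from conditioning on all signs except $\xi_j$ and using symmetry.

Put $J:=\omega_{1:r-1}$ and $\xi':=\xi_{1:r-1}$. The points $\omega_r,\dots,\omega_{k+1}$ are exchangeable jointly with $(J,\xi',u)$. Hence there is a function $\psi$ with values in $[-1,1]$ such that
$$\mathbb E\big(u(\omega_{k+1})-\psi(J,\xi',\omega_{k+1})\big)^2\le32\zeta/\delta.\tag{8}$$

*Step 3.* Let $Q^{(j)}$ be the empirical measure of $\omega_{1:k+1}$ with $\omega_j$ omitted, and set
$$\beta_j:=h(Q^{(j)})-h(Q_{k+1})-m^{1/2}(Q^{(j)}-Q_{k+1})t\ge0.$$
Then $\mathbb E\beta_{k+1}=\mu_k-\mu_{k+1}=O(1/m)$. By Markov's inequality we can fix a value of $J$ with three properties, where $\mathbb E^J$ denotes conditional expectation:

* (8) holds under $\mathbb E^J$ with bound $128\zeta/\delta$;
* $\mathbb E^J\beta_k=\mathbb E^J\beta_{k+1}=O(1/m)$;
* the values of $F$ at the points of $J$ are $O(1)$.

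For each of the $2^{r-1}$ values of $\xi'$, obtain $w_{\xi'}$ by rounding $F\psi(J,\xi',\cdot)1\{F\le L\}$ towards zero to a multiple of $1/L$. Put $d_j:=(t-w_{\xi'})(\omega_j)$. By (5),
$$\limsup\mathbb E^Jd_{k+1}^2\le\eta/4.\tag{9}$$

The joint level sets of the functions $w_{\xi'}$ partition $\Omega$ into boundedly many cells. Pass to a subsequence along which their probabilities converge. Merge the cells with limit zero into a cell with positive limit, and extend the values of the $w_{\xi'}$ from that cell. The partitions are now stable, and (9) persists by uniform integrability.

*Step 4.* Condition on $J$ and on the cells containing $\omega_r,\dots,\omega_k$. By the Efron–Stein inequality, the expected conditional variance of $h(Q_k)$ is at most $(k/2)\,\mathbb E^J\chi\Delta^2$, where
$$\chi:=\sum_E\frac{1\{\omega_k,\omega_{k+1}\in E\}}{P(E)},$$
$$\Delta:=h(Q^{(k+1)})-h(Q^{(k)})=\frac{m^{1/2}}k\big(t(\omega_k)-t(\omega_{k+1})\big)+\beta_{k+1}-\beta_k.$$
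The variable $k(\beta_{k+1}-\beta_k)^2$ tends to zero in probability and is at most $4(F(\omega_k)+F(\omega_{k+1}))^2$. So its mean tends to zero. Moreover, $\chi$ is bounded, and $w_{\xi'}(\omega_k)=w_{\xi'}(\omega_{k+1})$ whenever $\chi>0$. Consequently
$$k\,\mathbb E^J\chi\Delta^2\le\mathbb E^J\chi(d_k-d_{k+1})^2+o(1)\le4\,\mathbb E^J\chi d_{k+1}^2+o(1).$$

In the last expectation, exchangeability lets us replace $\chi$ with its average over $\omega_r,\dots,\omega_k$ in the role of $\omega_k$. This average is bounded and tends to one in probability. Since $d_{k+1}^2$ is uniformly integrable, (9) bounds the expected conditional variance by $\eta/2+o(1)$.

Finally, replacing $\omega_{1:r-1}$ with the fixed points $J$ changes $h(Q_k)$ by $O(m^{-1/2})$ in $L_2$. Thus $h(Q_k)$ is within $L_2$-distance $(\eta/2)^{1/2}+o(1)$ of a function of the cells of $\omega_1,\dots,\omega_k$. The best such function is $G$. □

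## 3. Randomized trials

We return to the model of Section 1, with its standing assumptions.

**Theorem 2.** *(a) Let $C=C_\nu$ be convex with $\liminf\mathbb P_{\rm iid}\{X\in C\}\ge\gamma$, where $1/2<\gamma<1$. For all $\lambda>e/(e-1)$ and $\varepsilon>0$,*
$$\liminf\mathbb P\{X\in(\lambda C)^\varepsilon\}\ge\Phi\big(\lambda\Phi^{-1}(\gamma)\big)>\gamma.$$

*(b) For every $0<\lambda<e/(e-1)$ there are trials with $B=1$, $n_1=n$ and $F\le1$, a centered ball $C$ and an $\varepsilon>0$ such that*
$$\mathbb P_{\rm iid}\{X\in C\}\to1,\qquad\mathbb P\{X\in(\lambda C)^\varepsilon\}=0\ \text{ for large }n.$$

The bound in (a) is attained, as $\varepsilon\downarrow0$, by i.i.d. coin tosses and a half-line. The theorem therefore gives the worst coverage over all designs for every $\lambda\ne e/(e-1)$. It leaves open the critical value itself, and the best constant for a given design with $\sum_b\pi_b<1$.

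**Example 1** (proof of (b)). Let $P_{i1}$ be uniform on $\{(i,j):1\le j\le n\}$. Let $\mathcal F$ consist of the functions
$$f_g(i,j):=n^{-1/2}1\{j=g(i)\},\qquad g:\{1,\dots,n\}\to\{1,\dots,n\}.$$
If $N_{ij}$ counts the responses equal to $(i,j)$, then $X(f_g)=n^{-1}\sum_iN_{i,g(i)}-n^{-1}$. In the trial each row $i$ contains exactly one response, so $\|X\|=1-1/n$.

Under $\mathbb P_{\rm iid}$, the fraction of occupied rows tends to $1-1/e$. The sum $\sum_i\max_jN_{ij}$ exceeds the number of occupied rows by at most the number of pairs of equal responses, whose mean is below $1/2$. Hence $\|X\|\to_p1-1/e$. Now take a ball whose radius lies strictly between $1-1/e$ and $1/\lambda$. □

Placing these examples on disjoint sets and taking the union of the classes gives one fixed class. It lies in the unit ball of $\ell_2$, so it is a Donsker class for every fixed distribution. Even this property cannot replace the entropy condition in (1).

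The constant in (a) enters through the next lemma. Its coupling is the usual one for resolving collisions in allocation problems; compare Feige and Vondrák (2006).

**Lemma 3.** *Let $(\phi_{ij})_{i,j\le M}$, $M\ge2$, be independent, finitely supported random vectors with $\sum_i\mathbb E\phi_{ij}=0$ for all $j$. Independently of $\phi$, let $\Pi$ be a uniform permutation, and let $I_1,\dots,I_M$ be independent uniform indices. For convex $g$ and $0\le\theta\le1-(1-1/M)^{M-1}$,*
$$\mathbb Eg\Big(\theta\sum_j\phi_{\Pi(j)j}\Big)\le\mathbb Eg\Big(\sum_j\phi_{I_jj}\Big).$$

We also use the following consequence of assertion (13) and the covariance formula in Section 4 of Dümbgen (1994).

(CLT) *If the responses lie in a fixed finite set and $\mathcal F$ consists of the indicators of its points, then along a subsequence $X$ converges to a centered Gaussian vector whose covariance is at most $\lim\operatorname{Cov}_{\rm iid}(X)$.*

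**Proof of Lemma 3.** Given $I$, assign each value that occurs to one of the positions where it occurs, chosen uniformly. Match the remaining values and positions uniformly. By symmetry the resulting permutation $\Pi$ is uniform, and $\mathbb P(I_j=i|\Pi)$ depends only on whether $i=\Pi(j)$. Counting distinct values gives $\mathbb P(I_j=\Pi(j)|\Pi)=1-(1-1/M)^M$.

Mixing this with the independent coupling, we can arrange that this probability is $p:=\theta+(1-\theta)/M$. Every other value then has probability $(1-\theta)/M$.

Let $\phi'$ be an independent copy of $\phi$. Put $\psi_j:=\phi_{I_jj}$ if $I_j=\Pi(j)$ and an independent coin with success probability $\theta/p$ succeeds. Otherwise put $\psi_j:=\phi'_{I_jj}$. Then $(\psi_j)_j$ is distributed as $(\phi_{I_jj})_j$, and
$$\mathbb E(\psi_j|\Pi,\phi)=\theta\phi_{\Pi(j)j}+\frac{1-\theta}M\sum_i\mathbb E\phi_{ij}=\theta\phi_{\Pi(j)j}.$$
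Jensen's inequality completes the proof. □

**Proof of Theorem 2(a).** Pass to a subsequence along which the lower limit is attained. Fix a small $\delta$ with $(1+3\delta)/\lambda<1-1/e$. Let $\rho$ be the distance to $C$. The Efron–Stein inequality gives $\operatorname{Var}_{\rm iid}\rho(X)=O(1)$. Since $\rho(X)=0$ with probability bounded away from zero, $\mathbb E_{\rm iid}\rho(X)=O(1)$.

*Reduction to one sample.* Let $N:=\sum_bn_b$. On the triples $(i,b,y)$ define
$$P\{(i,b,y)\}:=\frac{n_b}{Nn}P_{ib}\{y\},\qquad\tilde x(i,b,y)(f,b'):=1\{b'=b\}(N/n_b)^{1/2}(f(y)-P_bf).$$
Then $X$ is $N^{-1/2}$ times the sum of $\tilde x$ over the observed triples. Also $\tilde x$ has mean zero under each $P(\cdot|b)$. We apply Section 2 with $m:=\lfloor(1-\delta)N\rfloor$ and $x:=(m/N)^{1/2}\tilde x$. There $F$ stands for $1+\|\tilde x\|$, whose square is uniformly integrable.

Outside an event of exponentially small probability, $\omega_{1:m}$ contains at most $n_b$ triples with treatment $b$, for every $b$. Add $N-m$ independent draws from the appropriate laws $P(\cdot|b)$ to reach exactly these sizes. This produces a vector $X'$ with law $\mathcal L_{\rm iid}(X)$.

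By (3), $\rho(X')\ge h(Q_m)+\zeta$, where $\zeta$ is conditionally centered with variance at most $c\delta$. The exceptional event contributes $o(1)$ to $\mu_m$, because $\mathbb Eh(Q_m)^2=O(m)$. Thus, for a constant $K$ independent of $\delta$,
$$\mu_m\le K,\qquad\liminf\mathbb P\{h(Q_m)\le\tau\}\ge\gamma-c\tau.$$
Theorem 1, with $\eta=\delta$, provides $k$ and cells $E_1,\dots,E_d$.

*Making the subjects exchangeable.* Let $L$ be a large integer. Round $P(E_a|i,b)$ down to a multiple $p_{iba}$ of $1/L$. Give a triple $(i,b,y)\in E_a$ a random label, equal to $a$ with probability $p_{iba}/P(E_a|i,b)$ and to $0$ otherwise.

Set aside $\lceil n/L\rceil$ subjects, and divide the others into classes according to the array $(p_{iba})_{b,a}$. Along a subsequence the class proportions converge. Set aside also the classes whose proportions tend to zero. The subjects set aside form one more class, and all their triples receive label $0$. In total, label $0$ has probability at most $(d+1)/L+o(1)$.

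Adjoin the label to the triple. Let $\mathcal E$ be the partition by class, treatment and label, omitting null cells. It is stable.

Conditioning on the common refinement of the old and new partitions leaves expected variance at most $\delta+o(1)$. Given the new cell of a point, its old cell is determined unless its label is $0$. By the Efron–Stein inequality, forgetting the old cells therefore adds at most $2P(F^2;\text{label }0)$ to the expected variance. For large $L$ this is eventually below $\delta$. So the new partition satisfies the hypothesis of Lemma 1.

*The convex function.* Put
$$x_E:=P(\tilde x|E),\qquad\alpha:=\frac m{kN^{1/2}},\qquad k_E:=\lfloor(1+\delta/4)NP(E)\rfloor.$$
With independent $\omega_{Ej}$ of law $P(\cdot|E)$, define
$$H_\nu(z):=\mathbb E\rho\Big(\sum_Ez_Ex_E+\alpha\sum_E\sum_{j\le k_E}\big(\tilde x(\omega_{Ej})-x_E\big)\Big).$$
These functions are convex, with Lipschitz constants bounded in $\nu$.

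Let $Z'_E:=\alpha k(Q_k(E)-P(E))$. Along a subsequence $Z'\to sW$ in distribution, where $(1-\delta)/(1+3\delta)\le s^2\le1$. Since $(1+2\delta)(1-\delta)>1+\delta/4$, with probability tending to one each cell contains at least $k_E$ of the $k$ points. On that event $H_\nu(Z')\le G$. This follows from $\sum_EP(E)x_E=0$ and Jensen's inequality, which discards the surplus centered terms.

Lemma 1 now gives a limit $H$ such that the open convex set $A:=\{H<5\tau\}$ satisfies
$$\mathbb P\{sW\in A\}\ge\gamma-c\tau.$$

*The trial.* Label the observed triples by the same rule. Let $\hat\kappa_E$ be their cell counts, and put $Z_E:=N^{-1/2}(\hat\kappa_E-NP(E))$. With $\theta:=k/(\lambda m)\le(1+3\delta)/\lambda$,
$$X/\lambda=\sum_EZ_Ex_E/\lambda+\theta\alpha\sum_E\ \sum_{\text{observed }\omega\in E}\big(\tilde x(\omega)-x_E\big).$$

Condition on $\hat\kappa$. For a class of $M$ subjects, create $M$ slots: $\hat\kappa_E$ slots for each of its cells $E$, and the remaining ones for untreated subjects. Label probabilities are identical within a class. Hence its subjects are assigned to the slots by a uniform permutation, independently across classes.

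If slot $j$ belongs to $E$, let $\phi_{ij}$ have the law of $\tilde x-x_E$ given cell $E$ and subject $i$. For untreated slots put $\phi_{ij}:=0$. Under $P(\cdot|E)$ the subject is uniform on its class, so $\sum_i\mathbb E\phi_{ij}=0$.

All class sizes tend to infinity, so Lemma 3 applies to each class in turn. With probability tending to one, $\hat\kappa_E\le k_E$ for all $E$. On that event we add the missing centered terms by Jensen's inequality and obtain
$$\mathbb E\big(\rho(X/\lambda)\,\big|\,\hat\kappa\big)\le H_\nu(Z/\lambda).$$
Since $\rho\ge0$, Markov's inequality yields
$$\mathbb P\{X\notin(\lambda C)^\varepsilon,\ H_\nu(Z/\lambda)<5\tau\}\le5\tau\lambda/\varepsilon+o(1).$$

Apply (CLT), with class and label as the response. Along a subsequence $Z$ converges to a centered Gaussian vector $W'$. Its covariance is at most that of i.i.d. sampling with fixed group sizes, and hence at most $\operatorname{Cov}(W)$. For small $\delta$ we have $\gamma-c\tau>1/2$ and $s\lambda>1$. Both parts of Lemma 2 then give
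$$\liminf\mathbb P\{H_\nu(Z/\lambda)<5\tau\}\ge\mathbb P\{W'/\lambda\in A\}\ge\Phi\big(s\lambda\,\Phi^{-1}(\gamma-c\tau)\big).$$
Letting $\delta\downarrow0$ proves the assertion. □

## 4. Fixed responses

Suppose now that each $P_{ib}$ is a point mass at some $y_{ib}$. Then $X_b$ is the normalized error of a sample mean drawn without replacement, in an arbitrary normed space.

**Theorem 3.** *Let the responses be fixed. Let $C_b\subset\ell_\infty(\mathcal F)$ be convex sets with $\liminf\mathbb P_{\rm iid}\{X_b\in C_b\}\ge\gamma_b\in(0,1)$, and let $\varepsilon>0$.*

*(a) If $\pi_b<1$, then*
$$\liminf\mathbb P\{X_b\in C_b^\varepsilon\}\ge\Phi\Big(\frac{\Phi^{-1}(\gamma_b)}{\sqrt{1-\pi_b}}\Big).$$

*(b) If $\prod_b\gamma_b>1/2$, then*
$$\liminf\mathbb P\{X_b\in C_b^\varepsilon\text{ for all }b\}\ge\prod_b\gamma_b.$$

Part (a) is attained, as $\varepsilon\downarrow0$, by a population of equally many $+1$'s and $-1$'s and a half-line. So no convex set, in any dimension, behaves worse than a half-line.

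Example 1 shows that the responses must be fixed. The next four examples show that the other features of the theorem are also needed. In them $N_{ib}$ is the number of times subject $i$ is drawn for group $b$. When $B=1$ we omit the index $b$ and write $m=n_1=\pi n$.

**Example 2** (product sets). Let $B=2$, $n_1=n_2=n/2$ and $y_{ib}=i$. Let $\mathcal F$ contain all functions with values $\pm n^{-1/2}$. Then
$$\|X_1-X_2\|=\sqrt2\,n^{-1}\sum_i|N_{i1}-N_{i2}|.$$
In the trial this equals $\sqrt2$. Under $\mathbb P_{\rm iid}$ it tends in probability to $\sqrt2\,\mathbb E|U-U'|$, where $U,U'$ are independent Poisson variables with mean $1/2$. Since $\mathbb E|U-U'|<\mathbb E(U+U')=1$, a band for the treatment contrast can have nominal coverage tending to one and true coverage zero.

**Example 3** (no shrinking). Let $B=1$, $\pi<1$ and $y_i=i$. Let $\mathcal F$ consist of the indicators of all sets of size $n-m$. The set
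$$C:=\{x:x(f)\ge-m^{1/2}(1-\pi)\text{ for all }f\}$$
always contains $X$. In the trial, equality holds for the set of unsampled subjects. Hence $(\lambda C)^\varepsilon$ eventually has coverage zero for every $0<\lambda<1$. The finite population correction can be applied to the nominal level, as in (a), but not in general to the size of the set.

**Example 4** (the threshold $1/2$). We show that for each $0<\gamma<1/2$, inequality (1) fails for some symmetric convex sets of nominal coverage $\gamma$.

Let $B=1$, $y_i=i$, $n$ even and $\pi$ small. Let $\mathcal F$ contain all functions with values in $\{-1,0,1\}$. Put
$$f_0(i):=(-1)^i,\qquad g(x):=\max_{A\subset\{1,\dots,n\}}\big(m^{-1/2}x(1_A)-\pi\,\#A/m\big).$$
The function $g$ is convex and $m^{-1/2}$-Lipschitz. We have $g(-X)=0$ and $g(X)=m^{-1}\sum_i(N_i-2\pi)_+$. Under $\mathbb P_{\rm iid}$, $g(X)\to_pg_1:=2e^{-\pi}-1$. In the trial, $g(X)=1-2\pi\ge g_1-\pi^2$.

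Let $r:=\pi^{-1/2}$, define $z$ by $\Phi(z)-\Phi(-r)=\gamma$, and put $M:=(r-z)/g_1$. The set
$$C:=\{x:\ x(f_0)+Mg(x)\le r,\ \ -x(f_0)+Mg(-x)\le r\}$$
is symmetric and convex, and $\mathbb P_{\rm iid}\{X\in C\}\to\gamma$. With $\varepsilon:=\pi^2$,
$$\limsup\mathbb P\{X\in C^\varepsilon\}\le\Phi\Big(\frac{z+M\pi^2+\pi^2}{\sqrt{1-\pi}}\Big).$$
As $\pi\downarrow0$, the argument of $\Phi$ equals $(1+\pi/2)\Phi^{-1}(\gamma)+o(\pi)$. So the bound is below $\gamma$ for small $\pi$.

**Example 5** (uniform integrability). Let $B=1$ and $\pi<1/4$. Take $y_1=m^{1/2}$, all other $y_i=0$, and the single function $f(y)=y$. The second moment is $\pi$, and $X=N_1-\pi$. For $C=[-1/2,1/2]$ and $\varepsilon\le1/4$, the true coverage is $1-\pi$, while the nominal coverage tends to $e^{-\pi}>1-\pi$. Bounded second moments therefore do not suffice.

**Proof of Theorem 3.** Pass to a subsequence along which the relevant lower limit is attained. Fix $b$ and omit it from the notation. Apply Section 2 with $\Omega=\{1,\dots,n\}$, $P$ uniform, $m=n_b$ and $x(i):=(f(y_{ib})-P_bf)_{f\in\mathcal F}$. Let $\rho$ be the distance to $C_b$.

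Then $m^{1/2}Q_mx$ has law $\mathcal L_{\rm iid}(X_b)$. In the trial $X_b=m^{1/2}\hat Qx$, where $\hat Q$ is uniform on $D_b$. As before, the Efron–Stein inequality gives $\mu_m\le K$. For small $\delta$ we can choose $a$ with
$$1-e^{-(1+3\delta)\pi}<a<\pi.$$

Take $k$ and $\mathcal E$ from Theorem 1 with $\eta=\delta$. Put $k_E:=\lfloor a\,\#E\rfloor$. Independently for each cell, let $U_E$ be the uniform distribution on a random $k_E$-element subset of $E$. Define
$$H_\nu(z):=\mathbb Eh\Big(\sum_E\big(P(E)+m^{-1/2}z_E\big)U_E\Big).$$
These functions are convex, and
$$|H_\nu(z)-H_\nu(z')|\le\sum_E|z_E-z'_E|\,P(F|E).$$
Let $Z'_E:=m^{1/2}(Q_k(E)-P(E))$ and $Z_E:=m^{1/2}(\hat Q(E)-P(E))$. Along a subsequence $Z'\to sW$ in distribution, with $(1+3\delta)^{-1}\le s^2\le1$. Also $Z\to\sqrt{1-\pi}\,W$.

Let $A_0$ be the event that $\omega_{1:k}$ contains at most $k_E$ distinct points of each cell $E$. The fraction of $E$ that is visited equals $1-e^{-k/n}+o_p(1)$, so $\mathbb P(A_0)\to1$. On $A_0$, extend the visited points in each cell at random to a set of size $k_E$. Given the counts, $A_0$ and these sets, the mean of $Q_k$ is uniform on each set, by symmetry. Jensen's inequality and $h\ge0$ give
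$$G\ge\mathbb P(A_0|Z')\,H_\nu(Z').$$
Thus Lemma 1 applies, and its limit $H$ satisfies
$$\mathbb EH(sW)\le2K,\qquad\mathbb P\{H(sW)<5\tau\}\ge\gamma-c\tau.\tag{10}$$

In the trial, with probability tending to one, $D_b$ contains at least $k_E$ points of each cell. Choosing $k_E$ of them at random and using Jensen's inequality gives $\mathbb E(h(\hat Q)|Z)\le H_\nu(Z)$ on that event. Hence
$$\mathbb P\{X_b\notin C_b^\varepsilon,\ H_\nu(Z)<6\tau\}\le6\tau/\varepsilon+o(1).\tag{11}$$

For (a), take $\delta$ so small that $\sqrt{1-\pi}\le s$. By (10) and Lemma 2(ii),
$$\liminf\mathbb P\{H_\nu(Z)<6\tau\}\ge\Phi\big(s\,\Phi^{-1}(\gamma-c\tau)/\sqrt{1-\pi}\big).$$
Combine this with (11) and let $\delta\downarrow0$.

For (b), carry out the construction for every $b$, and take the vectors $W_b$ independent. Apply (CLT), with the subject's cell in the $b$-th partition as its response to treatment $b$. Along a subsequence $(Z_b)_b$ converges to a centered Gaussian vector $(W'_b)_b$ whose covariance is at most that of $(W_b)_b$. For small $\delta$, Lemma 2(i) and (10) give
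$$\mathbb P\{H_b(s_bW_b')<5\tau\text{ for all }b\}\ge\prod_b(\gamma_b-c\tau).$$

It remains to remove the factors $s_b$. Put $\lambda_b:=(1-\pi_b/2)^{-1/2}>1$. The marginal law of $W_b'$ is that of $\sqrt{1-\pi_b}\,W_b$, and $\lambda_b^2(1-\pi_b)\le s_b^2$ for small $\delta$. By Jensen's inequality and (10), $\mathbb EH_b(\lambda_bW'_b)\le2K$. Convexity and $H_b\ge0$ yield
$$H_b(W'_b)\le H_b(s_bW'_b)+\frac{1-s_b}{\lambda_b-s_b}\,H_b(\lambda_bW'_b).$$
The last term has mean at most $c\delta$, so it exceeds $\tau$ with probability at most $c\tau$. Therefore
$$\mathbb P\{H_b(W'_b)<6\tau\text{ for all }b\}\ge\prod_b(\gamma_b-c\tau)-c\tau.$$
The portmanteau theorem and (11), followed by $\delta\downarrow0$, prove (b). □
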